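\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\cx{\preceq}
\def\lb{\bar{\lambda}}
\def\eps{\varepsilon}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Capacity of Quorum Sensing: Efficient Equilibria in Poisson Global Games with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Global Game with a Gamma prior and Poisson observations in which, as in bacterial Quorum Sensing, the agents produce the signal themselves. Each member of an infinite population emits molecules at a rate in $[\lambda_0,\lambda_1]$, where $0<\lambda_0<\lambda_1$, according to a preprogrammed function of its past counts. At time $T$ it decides strategically whether to activate. We determine the best exponential rate at which the population can sharpen its response around a target state $q$. This capacity equals $\gamma q$, where $\gamma$ is given by an optimization over threshold emission rules. The ratio $\gamma/(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2$ lies between $1/11$ and $1/2$, and tends to $1/\pi$ as $\lambda_1/\lambda_0\to1$. Our main result is that incentives do not reduce the capacity. If the complete information game at $q$ has two strict equilibria, every smaller rate is attained in an exact Bayesian Nash equilibrium among agents who remember all their observations. We also construct equilibria that differ from the omniscient policy with exponentially small probability. Under constant emission, this probability stays bounded away from zero in every equilibrium.
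\end{abstract}

\section{Introduction}

A population of simple agents can often carry out a task only if most of its members engage in it together. Bacteria face this problem when they switch on a costly gene, and they address it by \textit{Quorum Sensing} (QS): every cell releases signaling molecules, counts those it receives, and uses the count as a measurement of the density of the colony. Vasconcelos and Touri \cite{VT25} modeled this decision as a Global Game with a Gamma prior and Poisson observations, and showed that threshold policies form Bayesian Nash equilibria. They left open the fundamental limits of coordination at a given level of noise.

In their model all cells emit at the same basal rate. Two losses follow. After counting for a time $T$, the colony can only resolve densities that differ by about $T^{-1/2}$. More seriously, each cell is unsure of what the others have counted, so the colony stays inactive on a whole interval of densities where activation would benefit everyone. The second loss does not vanish as $T\to\infty$. However, the channel in QS is not fixed. The agents are also its transmitters, and many bacteria adjust their emission in response to what they sense, a feedback known as \textit{autoinduction}. In this paper we ask how well a population can coordinate under the best possible feedback, and how much of that performance survives when activation is a self-interested choice.

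\subsection{Global Games -- Feedback and Common Learning}

In a Global Game with precise private signals about a continuous state, equilibrium play follows the risk dominant action rather than the efficient one \cite{CvD,MS03}. Efficient coordination relies on approximate common knowledge \cite{MonSam}. Private observations produce it when there are finitely many states and signals \cite{CEMS}, and a network version for a binary state was recently obtained in \cite{RTZ}. Noisy communication may fail to produce it \cite{Rub} and may even destroy it \cite{SS}. For the Gaussian model without feedback, an information-theoretic bound on coordination efficiency appears in \cite{VT23}.

Feedback is known to change the equilibria of a Global Game. Public signals of the aggregate action can restore multiplicity \cite{AW}. In \cite{PTV}, a noiseless public signal of early actions reveals the state to an infinite population and can improve welfare. The closest strategic result is that of Grafenhofer and Kuhle \cite{GK}, who obtain a continuum of equilibria from private signals of the steady state action. Their aggregate is a fixed point that jumps at a critical state. Here there is no public signal, and the aggregate is built causally in finite time. It is therefore a smooth function of the state, and there are always states at which the population is divided.

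In biophysics, limits on sensing go back to \cite{BP}, and collective versions are studied in \cite{FM,MHD}. The closest work is that of Taillefumier and Wingreen \cite{TW}, who optimize QS feedback to increase the mutual information between the density and a protein level in one cell. They do not consider incentives. Amplifying a bias by iterating a small gadget is an idea from reliable computation \cite{vN,MoSh}, which is also used in noisy distributed consensus \cite{FHK}. We need the best amplifier for the Poisson channel, and we need to run it without the agents learning how close the decision was.

\subsection{Contributions}

We consider an infinite population, a Gamma prior, an increasing Lipschitz benefit, an integrable power-law cost, and preprogrammed emission at rates in $[\lambda_0,\lambda_1]$. Our contributions are the following.

\begin{enumerate}
\item We define an amplification rate $\gamma$ and show that threshold emission rules suffice to approach it. We prove that $\kappa/11\le\gamma\le\kappa/2$, where $\kappa=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2$, and that $\gamma/\kappa\to1/\pi$ as $\lambda_1/\lambda_0\to1$.

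\item We prove a capacity theorem. The population can act correctly outside a window of width $e^{-RT}$ around a target state $q$ if $R<\gamma q$, and cannot if $R>\gamma q$. The capacity is the same for obedient agents and for agents in exact equilibrium, whenever the complete information game at $q$ has two strict equilibria.

\item We show that the best equilibrium agrees with the omniscient policy, whose threshold is $q^\star$, with an error exponent between $\gamma q^\star/6$ and $\gamma q^\star$. Thus an arbitrarily small range of emission rates removes the inefficiency of the best equilibrium. These efficient equilibria also exist in finite populations that are large enough relative to $T$.
\end{enumerate}

The equilibrium results assert existence, not uniqueness.

\subsection{Notation}

We write $\mathcal{G}(k,\theta)$ for the Gamma distribution with shape $k$ and rate $\theta$, and $\mathcal{P}(\nu)$ for the Poisson distribution with mean $\nu$. Probability and expectation given $X=x$ are $\PP_x$ and $\EE_x$. For a vector of counts, $|y|$ is the sum of its entries. For an integrable random variable $S$, let
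\[
D(S)\Equaldef\min_{m\in\mathbb{R}}\EE|S-m|.
\]
We write $S\cx S'$ if $\EE\varphi(S)\le\EE\varphi(S')$ for all convex $\varphi$. This \textit{convex order} is preserved by independent sums. A centered variable increases in it when multiplied by a constant larger than one, or when an independent centered variable is added \cite{ShSh}. The letter $C$ denotes constants that may change from line to line.

\subsection{Organization}

Section II describes the model and the game without feedback. Section III introduces amplifiers and their threshold structure. Section IV proves the converse bound. Section V constructs the protocol and analyzes the beliefs it induces. Section VI contains the main theorems. Section VII interprets them for bacterial QS, and Section VIII lists open problems.

\section{System Model}

There are countably infinitely many agents and a state $X\sim\mathcal{G}(k,\theta)$ with density $f_X$, which represents the density of the colony. An agent who takes action $a\in\{0,1\}$ when a fraction $\ell$ of the population activates receives the utility
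\begin{equation}\label{eq:utility}
a\cdot\big(b(\ell)-c(X)\big).
\end{equation}
Throughout, $b:[0,1]\to[0,\infty)$ is Lipschitz and strictly increasing, and $c(x)=x^p$ with $p\neq0$ and $p>-k$. The last condition means that $\EE[c(X)]<\infty$. The linear benefit of \cite{VT25} is $b(\ell)=g\ell$.

\subsection{Quorums and omniscient agents}

For a \textit{quorum} $q>0$, the target behavior is
\[
a^q(x)\Equaldef\mathbf{1}\big(c(x)\le c(q)\big).
\]
If the state $x$ were known and $b(0)<c(x)<b(1)$, then full activation and no activation would both be strict equilibria. The \textit{omniscient policy} of \cite{VT25} always picks the better equilibrium. It is $a^{q^\star}$, where $c(q^\star)=b(1)$.

\subsection{Emission protocols and observation signals}

Fix a basal rate $\lambda_0>0$ and a peak rate $\lambda_1>\lambda_0$, and set
\[
\lb\Equaldef\frac{\lambda_0+\lambda_1}{2},\qquad
\beta\Equaldef\frac{\lambda_1-\lambda_0}{\lambda_1+\lambda_0},\qquad
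\kappa\Equaldef\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big)^2 .
\]
Each agent has a private random seed $\xi$. The seeds are i.i.d.\ and independent of $X$.

\begin{definition}[Protocol]
A protocol of duration $T$ consists of finitely many slots, with lengths $\Delta_1,\ldots,\Delta_n$ that sum to $T$, and of emission rules
\[
e_j=e_j(\xi,Y_1,\ldots,Y_{j-1})\in[\lambda_0,\lambda_1],
\]
where $Y_j$ is the number of molecules that the agent counts in slot $j$.
\end{definition}

Molecules reach each agent, independently, at a rate equal to the density times the current average emission. By the law of large numbers, this average is deterministic given $X=x$. Hence under $\PP_x$ the variables $\xi,Y_1,\ldots,Y_n$ are independent, and
\begin{equation}\label{eq:channel}
Y_j\sim\mathcal{P}\big(x\Delta_jm_j(x)\big),\qquad m_j(x)\Equaldef\EE_x[e_j].
\end{equation}
We write $Y=(Y_1,\ldots,Y_n)$ and $L_x(y)=\PP_x(Y=y)$.

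\begin{remark}
The number of slots is unrestricted, and the seed can assign different roles to different agents. As in \cite{VT25}, emission is part of the design of the system and carries no cost. No single agent can affect $m_j(x)$, so none could gain by emitting differently.
\end{remark}

\subsection{Activation policies and the capacity problem}

A policy is a function $\mu(\xi,y)\in\{0,1\}$ of everything the agent has seen. When all agents use it, the fraction that activates is $\ell(x)\Equaldef\EE_x[\mu(\xi,Y)]$, and the expected utility of activating is
\[
\mathcal{U}_\mu(y)\Equaldef\EE\big[b(\ell(X))-c(X)\mid Y=y\big].
\]

\begin{definition}[Bayesian Nash equilibrium]
A policy $\mu$ is a Bayesian Nash equilibrium (BNE) if $\mu(\xi,y)=1$ whenever $\mathcal{U}_\mu(y)>0$, and $\mu(\xi,y)=0$ whenever $\mathcal{U}_\mu(y)<0$.
\end{definition}

\begin{definition}[Capacity]
A rate $R>0$ is achievable at $q$ if, for all large $T$, there are a protocol of duration $T$ and a policy such that
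\[
\sup_{x:\ |x-q|\ge e^{-RT}}\big|\ell_T(x)-a^q(x)\big|\longrightarrow0\quad\text{as }T\to\infty.
\]
The capacity $\mathcal{C}(q)$ is the supremum of the achievable rates. The equilibrium capacity $\mathcal{C}_{\mathrm{eq}}(q)$ is defined in the same way, with every policy required to be a BNE.
\end{definition}

\subsection{The game without feedback}

If all emission rules equal a constant $\lambda$, then $|Y|$ is a sufficient statistic and we recover the game of \cite{VT25} with rate $\lambda T$. The following benchmark is the Poisson form of a standard argument \cite{MS03}.

\begin{proposition}\label{prop:nofeedback}
Suppose that emission is constant, and let $\bar b=\int_0^1b(\ell)\,d\ell$. If $c(x)>\bar b$, then $\ell_T(x)\to0$ along every sequence of BNE with $T\to\infty$.
\end{proposition}

\begin{IEEEproof}
Given $|Y|=\tau$, the state has distribution $\mathcal{G}(\tau+k,\lambda T+\theta)$. Let $p>0$, and let $\tau$ be the largest total count at which $\mathcal{U}_\mu\ge0$. If there is none, nobody activates. Otherwise $\ell_T(x)\le\psi(x)\Equaldef\PP_x(|Y|\le\tau)$, so
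\[
\EE\big[c(X)\mid |Y|=\tau\big]\le\EE\big[b(\psi(X))\mid |Y|=\tau\big].
\]
The right side is bounded, which forces $\tau=O(T)$. Suppose that $\tau/(\lambda T)\to z>0$ along a subsequence. Given $|Y|=\tau$, the variable $(\lambda TX-\tau)/\sqrt{\tau}$ is asymptotically standard normal, so $\psi(X)$ is asymptotically uniform on $[0,1]$. The inequality becomes $c(z)\le\bar b$. Thus $c(x)>\bar b$ implies $\limsup\tau/(\lambda T)<x$, and $\psi(x)\to0$.

For $p<0$, take the smallest such count and $\psi(x)=\PP_x(|Y|\ge\tau)$. Then $\tau/T$ is bounded away from zero, and every finite limit point $z$ of $\tau/(\lambda T)$ again satisfies $c(z)\le\bar b$.
\end{IEEEproof}

Since $\bar b<b(1)$, these equilibria miss the omniscient action on the whole interval where $\bar b<c(x)<b(1)$.

\section{Amplifiers and Their Structure}

We first isolate a simpler problem, in which the density is known and the population has to magnify a small imbalance of opinions.

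\begin{definition}[Amplifier]
An amplifier is a protocol in which each agent starts with an input bit $\sigma\in\{-1,1\}$, which its emission rules may use, and ends with an output bit $\sigma'(\sigma,\xi,Y)\in\{-1,1\}$. Let $F(u)$ be the mean of $\sigma'$ when $x=1$ and the input bits are i.i.d.\ with mean $u$. We require $F(0)=0$ and call $F'(0)$ the \textit{gain}.
\end{definition}

Let $\Lambda(\tau)$ be the supremum of the gains of amplifiers of duration $\tau$. Running one amplifier after another gives $\Lambda(\tau+\tau')\ge\Lambda(\tau)\Lambda(\tau')$. The \textit{amplification rate} is
\begin{equation}\label{eq:gamma}
\gamma\Equaldef\sup_{\tau>0}\frac{\ln\Lambda(\tau)}{\tau}.
\end{equation}
It depends only on $\lambda_0$ and $\lambda_1$.

\subsection{Optimality of threshold emission rules}

The expectation of a bounded function $\varphi$ of independent Poisson variables is smooth in their means $\nu_j$, and its derivative with respect to $\ln\nu_j$ is $\EE[\varphi\cdot(Y_j-\nu_j)]$. Consider an amplifier at $u=0$, and let $r_j=\EE[e_j]$. By induction on $j$, if $\varphi$ depends on the agent's data up to slot $j$, then the derivative of $\EE[\varphi]$ in $u$ is $\EE[\varphi S_j]$. Here the \textit{score} $S_j$ is given by $S_0=\sigma$ and
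\begin{equation}\label{eq:score}
S_j=S_{j-1}+h_j(Y_j-r_j\Delta_j),\qquad h_j=\frac{\EE[e_jS_{j-1}]}{r_j}.
\end{equation}
The score is centered. The weights $h_j$ are constants, so each agent can compute its own score.

\begin{definition}[Threshold amplifier]
A threshold emission rule with sign $s_j\in\{-1,1\}$ and level $t_j\in[-\infty,\infty]$ emits $\lambda_1$ if $s_jS_{j-1}>t_j$ and $\lambda_0$ if $s_jS_{j-1}<t_j$. Ties are broken by a fresh biased coin. The \textit{median output} is the sign of $S_n$ minus its median, with ties broken so that $F(0)=0$. A threshold amplifier uses threshold rules in all slots and the median output.
\end{definition}

Any output bit has gain $\EE[\sigma'S_n]=\EE[\sigma'(S_n-m)]$ for every $m$. The gain is therefore at most $D(S_n)$, with equality for the median output. Next, for $w\in[0,1]$, let
\[
\Psi(S,w)\Equaldef\inf_{t\in\mathbb{R}}\big\{wt+\EE(S-t)^+\big\}.
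\]
By the Neyman--Pearson argument, $\Psi(S,w)$ is the maximum of $\EE[\varphi S]$ over random variables $\varphi\in[0,1]$ with mean $w$, and a randomized threshold on $S$ attains it. A threshold rule can be given any mean $r_j\in[\lambda_0,\lambda_1]$, and its weight is then
\begin{equation}\label{eq:weight}
h_j=s_j\,\frac{\lambda_1-\lambda_0}{r_j}\,\Psi\Big(s_jS_{j-1},\frac{r_j-\lambda_0}{\lambda_1-\lambda_0}\Big).
\end{equation}
In particular, $s_jh_j\ge0$.

\begin{lemma}\label{lem:compare}
Let centered variables $S_j$ satisfy \eqref{eq:score} for $j_0<j\le n$, with arbitrary emission rules. Let $\bar S_j$ satisfy the same recursion with threshold rules that have the same $\Delta_j$ and $r_j$, and signs such that $s_jh_j\ge0$. If $S_{j_0}\cx\bar S_{j_0}$, then $S_n\cx\bar S_n$.
\end{lemma}

\begin{IEEEproof}
Suppose that $S_{j-1}\cx\bar S_{j-1}$. The variable $\varphi=(e_j-\lambda_0)/(\lambda_1-\lambda_0)$ lies in $[0,1]$. Let $w$ be its mean. Since $S_{j-1}$ is centered and $\Psi$ is monotone in the convex order,
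\[
r_j|h_j|=(\lambda_1-\lambda_0)\,\EE[\varphi\,s_jS_{j-1}]\le(\lambda_1-\lambda_0)\,\Psi(s_j\bar S_{j-1},w)=r_j|\bar h_j|.
\]
The two weights have the same sign, so $h_j(Y_j-r_j\Delta_j)\cx\bar h_j(Y_j-r_j\Delta_j)$. These increments are independent of the past, and thus $S_j\cx\bar S_j$.
\end{IEEEproof}

\begin{proposition}\label{prop:threshold}
For every amplifier there is a threshold amplifier of the same duration whose gain is at least as large. Consequently,
\[
\gamma=\sup\frac{\ln D(S_n)}{\Delta_1+\cdots+\Delta_n},
\]
where the supremum is over finite sequences $(\Delta_j,r_j,s_j)$, and $S_n$ is generated by \eqref{eq:score} with the weights \eqref{eq:weight}.
\end{proposition}

\begin{IEEEproof}
Apply Lemma~\ref{lem:compare} with $j_0=0$, and note that $D$ is monotone in the convex order.
\end{IEEEproof}

\subsection{Size of the amplification rate}

\begin{proposition}\label{prop:bounds}
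For all $0<\lambda_0<\lambda_1$, we have $\kappa/11\le\gamma\le\kappa/2$. Moreover, $\gamma/\kappa\to1/\pi$ as $\lambda_1/\lambda_0\to1$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:bounds}.
\end{IEEEproof}

\section{A Limit on Collective Resolution}

An amplifier receives its input once, whereas a change of density perturbs the channel in every slot. The next result shows that this difference does not affect the exponent.

\begin{theorem}[Converse]\label{thm:converse}
There is a constant $C$, depending only on $\lambda_0$ and $\lambda_1$, such that every protocol of duration $T$ and every policy satisfy
\[
|x\,\ell'(x)|\le C(1+xT)\,e^{\gamma xT},\qquad x>0.
\]
\end{theorem}

\begin{IEEEproof}
In \eqref{eq:channel}, multiplying the density by a constant has the same effect as multiplying all slot lengths by it. We may therefore take $x=1$. By splitting slots, we may also assume that each slot lies in one of the intervals $[i-1,i]$, $i=1,\ldots,\lceil T\rceil$.

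Let $r_j=m_j(1)$. Differentiating \eqref{eq:channel} gives $\ell'(1)=\EE_1[\mu S_n]$, where now $S_0=0$ and
\[
S_j=S_{j-1}+h_j(Y_j-r_j\Delta_j),\qquad h_j=1+\frac{\EE_1[e_jS_{j-1}]}{r_j}.
\]
This recursion is linear. Hence $S_n=\sum_iS^{(i)}_n$, where $S^{(i)}$ solves the recursion in which the term $1$ is kept only in the slots inside $[i-1,i]$. Fix $i$.

Before that interval, $S^{(i)}$ is zero. Inside it, $r_j|h^{(i)}_j|\le\lambda_1(1+\EE|S^{(i)}_{j-1}|)$ and $\EE|Y_j-r_j\Delta_j|\le2r_j\Delta_j$. Therefore
\[
1+\EE|S^{(i)}_j|\le(1+2\lambda_1\Delta_j)\big(1+\EE|S^{(i)}_{j-1}|\big),
\]
and all weights in the interval are bounded in absolute value by $H\Equaldef(\lambda_1/\lambda_0)e^{2\lambda_1}$. The Poisson means in the interval sum to at most $\lambda_1$. Let $j_0$ be its last slot. Treating positive and negative weights separately, we obtain
\[
\frac{\beta}{H}S^{(i)}_{j_0}\cx\beta(K-K')\cx\sigma+\beta(K-K'),
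\]
where $K,K'\sim\mathcal{P}(\lambda_1)$ and the fair sign $\sigma$ are independent.

The right side is the score of an amplifier with two slots, each of length $\lambda_1/\lb\le2$, that emits $\lb(1+\beta\sigma)$ and then $\lb(1-\beta\sigma)$. After slot $j_0$, the sequence $(\beta/H)S^{(i)}$ satisfies \eqref{eq:score}. Continue the amplifier with the threshold rules of Lemma~\ref{lem:compare} and the median output. Its final score $\bar S$ satisfies $(\beta/H)S^{(i)}_n\cx\bar S$, and its duration is at most $T+4$. By \eqref{eq:gamma}, $D(\bar S)\le e^{\gamma(T+4)}$.

Since $\bar S$ is centered, $|m|\le\EE|\bar S-m|$ for all $m$, so $\EE|\bar S|\le2D(\bar S)$. Summing over $i$ gives
\[
|\ell'(1)|\le\EE|S_n|\le\lceil T\rceil\,\frac{2H}{\beta}\,e^{\gamma(T+4)}.
\]
\end{IEEEproof}

\section{Concealed Amplification and Common Belief}

Iterating a good amplifier makes obedient agents agree. For strategic agents there is a further obstacle. The closer the state is to the quorum, the longer the population stays undecided, and an agent can read this delay from its counts. An agent who sees a long delay suspects that others have seen a longer one and are still in doubt. Chains of such suspicions are what unravel coordination in \cite{Rub,CvD}.

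We remove the evidence. Once the imbalance is large enough to be detected, the agents store its sign and return to the emission rates $r_j$ of a perfectly undecided population. Decided and undecided colonies then look alike for all but a vanishing fraction of the time.

\subsection{Amplification with neutral agents}

Fix a threshold amplifier, including its weights and levels. Call an agent \textit{neutral} if it emits $r_j$ in place of $e_j$, while still computing its output bit. Suppose that each agent is neutral with probability $\zeta$, independently of its input bit, coins and counts. The average emission is then $m_j=\zeta r_j+(1-\zeta)\EE[e_j]$.

Let $F(u,x,\zeta)$ be the mean output at density $x$. The functions $F$ and $m_j$ are smooth in $(u,x,\zeta)$. By induction on $j$,
\begin{equation}\label{eq:critical}
m_j(0,1,\zeta)=r_j\quad\text{and}\quad F(0,1,\zeta)=0\qquad\text{for all }\zeta\in[0,1].
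\end{equation}

\begin{lemma}\label{lem:expand}
Suppose that the gain of the threshold amplifier exceeds $\Lambda_0>1$. There are $\delta_0\in(0,1/2)$, $\zeta_0>0$ and $B\ge1$ such that, for either choice of sign and $v\in[0,1]$,
\[
\pm F(\pm v,x,\zeta)\ge\Lambda_0\min\{v,\delta_0\}
\]
whenever $\zeta\le\zeta_0$ and $B|x-1|\le\min\{v,\delta_0\}$.
\end{lemma}

\begin{IEEEproof}
We first show that $F$ is nondecreasing in $u$. The variable $S_0=\sigma$ is stochastically nondecreasing in $u$. If $S_{j-1}$ is, then $s_jm_j$ is nondecreasing in $u$, because the rule is a threshold. As $s_jh_j\ge0$, the independent increment $h_jY_j$ is stochastically nondecreasing, and so is $S_j$. The median output is monotone in $S_n$, which proves the claim.

Choose $\Lambda_1$ strictly between $\Lambda_0$ and the gain. By continuity, $\partial_uF(u,1,\zeta)\ge\Lambda_1$ for $|u|\le\delta_0$ and $\zeta\le\zeta_0$, if these constants are small. Monotonicity and \eqref{eq:critical} give $\pm F(\pm v,1,\zeta)\ge\Lambda_1\min\{v,\delta_0\}$. Finally, take $B\ge1$ such that $|\partial_xF|\le B(\Lambda_1-\Lambda_0)$ for $|x-1|\le1/2$.
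\end{IEEEproof}

\begin{lemma}[Concealed amplification]\label{lem:conceal}
Let $0<R<\gamma$. For all large $T$ there are a protocol of duration $T$, numbers $\bar m_j$ that do not depend on $x$, and a final bit with mean $u(x)$, such that the following hold uniformly for $x$ in any compact subset of $(0,\infty)$:
\begin{enumerate}
\item[(i)] $u(x)=\sign(x-1)+o(1)$ if $|x-1|\ge e^{-RT}$;
\item[(ii)] $\sum_j\Delta_j\,|m_j(x)-\bar m_j|=o(T)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By Proposition~\ref{prop:threshold}, there is a threshold amplifier of some duration $\tau$ whose gain exceeds a number $\Lambda_0>e^{R\tau}$. Take $\delta_0,\zeta_0,B$ from Lemma~\ref{lem:expand}.

\textit{Step 1: the initial bit.} All agents emit $\lb$ during a slot of length $\nu/\lb$. Each compares its count with the median of $\mathcal{P}(\nu)$, breaking ties so that the resulting bit is fair at $x=1$. The mean $u_0(x)$ of this bit is nondecreasing. Its derivative at $1$ is $D(K)$ with $K\sim\mathcal{P}(\nu)$, which tends to infinity with $\nu$. Fix $\nu$ so that $u_0'(1)>B$. We can then fix $\delta\in(0,\delta_0/4]$ such that
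\begin{equation}\label{eq:seed}
|u_0(x)|<2\delta\ \Longrightarrow\ B|x-1|\le|u_0(x)|.
\end{equation}

\textit{Step 2: the epochs.} The protocol continues with $M$ epochs. An agent who enters an epoch with bit $\sigma$ acts as follows.
\begin{itemize}
\item It takes part in a \textit{poll}, emitting $\lb(1+\beta\sigma)$ and then $\lb(1-\beta\sigma)$ in two slots of length $\sqrt M$. From its two counts $K,K'$ it computes $Z=(K-K')/(\beta(K+K'))$, with $0/0=0$.
\item It runs the amplifier $M$ times with fresh coins, starting from $\sigma$ and using each output as the next input. It is neutral in these runs if $|Z|>3\delta$.
\item It leaves the epoch with the bit $\sign Z$ if $|Z|>\delta$, and with the last output otherwise.
\end{itemize}
Take the largest $M$ that fits in time $T$, and fill the remaining time with constant emission $\lb$. Then $M^2\tau=(1-o(1))T$. Let $\bar m_j$ be the corresponding $r_j$ in the amplifier slots, and $\lb$ in all others.

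\textit{Step 3: one epoch.} We treat $x\ge1$, since the other case follows by reversing signs. Let $u\ge0$ and $u'$ be the means of the bit before and after an epoch. Under $\PP_x$, the variable $Z$ is independent of the agent's incoming bit, coins and other counts. The successive outputs therefore have means $v_0=u$ and $v_{i+1}=F(v_i,x,\zeta)$, where $\zeta=\PP_x(|Z|>3\delta)$, and
\begin{equation}\label{eq:epoch}
u'=\PP_x(Z>\delta)-\PP_x(Z<-\delta)+\PP_x(|Z|\le\delta)\,v_M.
\end{equation}
As $M\to\infty$, $Z-u\to0$ in probability, uniformly in $u$ and in $x$ on compact sets. Also $\PP_x(Z>\delta)\ge\PP_x(Z<-\delta)$, because $K$ given $K+K'$ is binomial with parameter $(1+\beta u)/2\ge1/2$.

If $u\ge2\delta$, then $u'=1-o(1)$.

Now suppose that $B(x-1)\le u<2\delta$. Then $\zeta=o(1)$, and Lemma~\ref{lem:expand} applies to each run in turn. It shows that $v_i\ge0$ and $v_M\ge\min\{\Lambda_0^{M-i}v_i,\delta_0\}$ for every $i$. Suppose in addition that $u'<2\delta$. We must have $\PP_x(|Z|\le\delta)\ge1/2$, since otherwise \eqref{eq:epoch} gives $u'\ge1/2-o(1)$. Hence $v_M\le2u'<\delta_0$. With $Q\Equaldef\Lambda_0^M/2$, it follows that
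\begin{equation}\label{eq:grow}
u'\ge Qu\qquad\text{and}\qquad 0\le v_i\le2u'\ \text{ for all }i.
\end{equation}

\textit{Step 4: all epochs.} Let $u_t$ be the mean after epoch $t$. Let $t_*$ be the first $t\in\{0,\ldots,M\}$ with $u_t\ge2\delta$, or $M+1$ if there is none. By \eqref{eq:seed}, \eqref{eq:grow} and induction,
\[
u_t\ge Qu_{t-1}\ge Q^tB(x-1),\qquad 1\le t<t_*.
\]
For $t>t_*$ we have $u_t=1-o(1)$. Since $Q^{M-1}>e^{RT}$ for large $T$, the condition $x-1\ge e^{-RT}$ forces $t_*<M$. This proves (i), with $u=u_M$.

In an epoch $t\le t_*-2$ we have $u_t\le1/Q$. Thus $x-1$ and all the $v_i$ are $o(1)$, and \eqref{eq:critical} gives $m_j=\bar m_j+o(1)$ in its amplifier slots. In an epoch $t\ge t_*+2$ we have $\zeta=1-o(1)$, with the same consequence. What remains is at most three epochs, the polls, and the first and last slots. Their total length is $O(T^{3/4})$, which proves (ii).
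\end{IEEEproof}

\subsection{Beliefs after the announcement}

We finish the protocol with one slot in which every agent announces its bit. The states at which the colony is still divided have exponentially small prior probability. By concealment, an agent rarely gathers enough evidence to overcome this prior. The proof adapts the numerator and denominator estimates used for posterior consistency \cite{Sch,BSW}.

\begin{proposition}[Common belief]\label{prop:belief}
Fix $\alpha\in(0,1)$, $0<R<(1-\alpha)\gamma$ and $0<\eta<\eta_0/3$, where $\eta_0=\min\{R,\alpha\kappa/2\}$. For a quorum $q$, let
\[
\eps=e^{-\eta qT},\qquad G_\pm=\big\{x>0:\ \pm(x/q-1)\ge e^{-RqT}\big\}.
\]
For all large $T$, uniformly for $q$ in compact subsets of $(0,\infty)$, there is a protocol of duration $T$ under which the sets
\[
A_\pm\Equaldef\Big\{y:\ \EE\big[(1+c(X))\mathbf{1}(X\notin G_\pm)\mid Y=y\big]\le\eps\Big\}
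\]
satisfy
\begin{equation}\label{eq:evident}
\PP_x(Y\in A_\pm)\ge1-\eps\qquad\text{for every }x\in G_\pm.
\end{equation}
Moreover, $A_+$ contains all but finitely many count vectors.
\end{proposition}

\begin{IEEEproof}
Replacing $X$ by $X/q$ and $T$ by $qT$, we may take $q=1$. This changes $\theta$ and $c$ by bounded factors, and the estimates below are uniform in those factors. Run the protocol of Lemma~\ref{lem:conceal} for a time $(1-\alpha)T$, with rate $R/(1-\alpha)$. In a last slot of length $\alpha T$, each agent emits $\lambda_1$ if its bit is $+1$ and $\lambda_0$ otherwise.

\textit{Step 1: large counts.} Let $x_1=2e\lambda_1/\lambda_0$. For $x\le2$ and $x'\in[x_1,x_1+1]$, the Poisson likelihood gives
\[
L_x(y)/L_{x'}(y)\le e^{-|y|+(x_1+1)\lambda_1T}.
\]
Put $n_0=((x_1+1)\lambda_1+4\eta+1)T$. The complement of $G_+$ lies in $(0,2]$. By Bayes' rule, every $y$ with $|y|\ge n_0$ belongs to $A_+$ when $T$ is large.

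Let $\bar x=2n_0/(\lambda_0T)$, which is a constant. For $x\ge\bar x$, the Chernoff bound gives $\PP_x(|Y|<n_0)\le e^{-x\lambda_0T/8}\le\eps$. It remains to prove \eqref{eq:evident} at a state $x_0\le\bar x$. Let $G$ be whichever of $G_\pm$ contains $x_0$, and let $A$ be the corresponding set of counts.

\textit{Step 2: reading the announcement.} The arrival rate in the last slot is at least $\lambda_1-o(1)$ on $G_+$ and at most $\lambda_0+o(1)$ on $G_-$. This follows from Lemma~\ref{lem:conceal}(i) for $\lambda_0/\lambda_1\le x\le\lambda_1/\lambda_0$, and from $\lambda_0\le m_n\le\lambda_1$ for all other $x$.

Consider the test that declares $G_+$ if $z^{Y_n}\ge e^{\alpha T(\lambda_1-\lambda_0)/2}$, where $z=\sqrt{\lambda_1/\lambda_0}$, and declares $G_-$ otherwise. By Markov's inequality for $z^{\pm Y_n}$, it errs with probability at most $e^{-\alpha\kappa T/2+o(T)}$, uniformly on $G_+\cup G_-$. Let $\mathfrak{E}$ be the event that it declares $G$.

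\textit{Step 3: the numerator.} The conditional expectation that defines $A$ equals $\mathcal{N}/\mathcal{D}$, where
\[
\mathcal{N}=\int_{G^c}(1+c(x))\frac{L_x(Y)}{L_{x_0}(Y)}f_X(x)\,dx,\qquad
\mathcal{D}=\int_0^\infty\frac{L_x(Y)}{L_{x_0}(Y)}f_X(x)\,dx.
\]
The set $G^c$ consists of an interval of length $2e^{-RT}$ and of states at which $\mathfrak{E}$ is an error. Therefore
\begin{equation}\label{eq:num}
\EE_{x_0}[\mathbf{1}_{\mathfrak{E}}\,\mathcal{N}]=\int_{G^c}(1+c(x))\,\PP_x(\mathfrak{E})f_X(x)\,dx\le e^{-\eta_0T+o(T)}.
\end{equation}

\textit{Step 4: the denominator.} Let $J=[x_0-2/T,x_0-1/T]$ if $1/2<x_0<1$, and $J=[x_0+1/T,x_0+2/T]$ otherwise. For large $T$ we have $J\subset G\cap[1/T,\bar x+1]$, so $\PP(X\in J)\ge T^{-C}$. Also $x\ge x_0/2$ on $J$. Writing $\nu_j(x)=x\Delta_jm_j(x)$, we have for $x\in J$
\[
\ln\EE_{x_0}\Big[\frac{L_{x_0}(Y)}{L_x(Y)}\Big]=\sum_j\frac{(\nu_j(x_0)-\nu_j(x))^2}{\nu_j(x)}
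\le\frac{2\lambda_1}{\lambda_0}\Big(2\lambda_1+x_0\sum_j\Delta_j|m_j(x_0)-m_j(x)|\Big).
\]
Fix any $\underline{x}>0$. If $x_0\ge\underline{x}$, the last sum is $o(T)$ uniformly. Indeed, Lemma~\ref{lem:conceal}(ii) covers the slots before the announcement, and (i) covers the announcement because $x$ and $x_0$ both lie in $G$. If $x_0<\underline{x}$, then $x_0$ times the sum is at most $\underline{x}\lambda_1T$. As $\underline{x}$ is arbitrary, the whole expression is $o(T)$ uniformly in $x_0\le\bar x$. Restricting $\mathcal{D}$ to $J$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:den}
\EE_{x_0}[1/\mathcal{D}]\le\frac{1}{\PP(X\in J)}\sup_{x\in J}\EE_{x_0}\Big[\frac{L_{x_0}(Y)}{L_x(Y)}\Big]\le e^{o(T)}.
\end{equation}

By the Markov and Cauchy--Schwarz inequalities, \eqref{eq:num} and \eqref{eq:den} give
\[
\PP_{x_0}(Y\notin A)\le\PP_{x_0}(\mathfrak{E}^c)+\eps^{-1/2}\,\EE_{x_0}\big[\mathbf{1}_{\mathfrak{E}}\sqrt{\mathcal{N}/\mathcal{D}}\big]\le e^{-(\eta_0-\eta)T/2+o(T)}.
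\]
This is at most $\eps$ for large $T$, because $\eta_0>3\eta$.
\end{IEEEproof}

\begin{remark}
An agent with counts in $A_+$ is nearly sure both that $X>q$ and that nearly everyone has counts in $A_+$. This is the population analogue of an evident belief \cite{MonSam}. It matters that \eqref{eq:evident} holds at every state of $G_+$, including those closest to $q$. A bound on average over the prior would leave room for a chain of doubts.
\end{remark}

\section{Capacity and Efficiency in Equilibrium}

We now turn beliefs into equilibria, using the usual monotone iteration for games with strategic complementarity \cite{Vives}.

\begin{lemma}\label{lem:eq}
There is a constant $C_b$, depending only on $b$, with the following property. In the setting of Proposition~\ref{prop:belief}, suppose that $\eps<1/2$ and
\[
b(0)+C_b\eps<c(q)<b(1)-C_b\eps.
\]
Then there is a BNE with $|\ell(x)-a^q(x)|\le\eps$ for all $x\in G_+\cup G_-$.
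\end{lemma}

\begin{IEEEproof}
Relabel the two signs as ``on'' and ``off'', so that $a^q=1$ on $G_{\mathrm{on}}$. The sets $A_{\mathrm{on}}$ and $A_{\mathrm{off}}$ are disjoint because $\eps<1/2$. Call a policy \textit{admissible} if it equals $1$ on $A_{\mathrm{on}}$ and $0$ on $A_{\mathrm{off}}$. By \eqref{eq:evident}, every admissible policy satisfies the required bound on $\ell$. By the definition of $A_\pm$, it also satisfies
\begin{align*}
\mathcal{U}_\mu(y)&\ge(1-\eps)\,b(1-\eps)-c(q)-\eps>0, & y&\in A_{\mathrm{on}},\\
\mathcal{U}_\mu(y)&\le b(\eps)+\eps\,b(1)-(1-\eps)\,c(q)<0, & y&\in A_{\mathrm{off}},
\end{align*}
if we take $C_b=\mathrm{Lip}(b)+2b(1)+1$.

Let $\mu_0$ be the indicator of $A_{\mathrm{on}}$, and let $\mu_{t+1}(y)=\mathbf{1}(\mathcal{U}_{\mu_t}(y)>0)$. All these policies are admissible, and $\mu_1\ge\mu_0$. Since $b$ is increasing, $\mu_t$ increases to an admissible policy $\mu$. By bounded convergence, $\mathcal{U}_{\mu_t}(y)$ increases to $\mathcal{U}_\mu(y)$. Hence $\mathcal{U}_\mu>0$ where $\mu=1$, and $\mathcal{U}_\mu\le0$ where $\mu=0$.
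\end{IEEEproof}

\begin{theorem}[Capacity of Quorum Sensing]\label{thm:capacity}
In the infinite population model of Section II, $\mathcal{C}(q)=\gamma q$ for every $q>0$. If $b(0)<c(q)<b(1)$, then
\[
\mathcal{C}_{\mathrm{eq}}(q)=\mathcal{C}(q)=\gamma q.
\]
Moreover, if $R>\gamma q$, then $\ell_T(q+e^{-RT})-\ell_T(q-e^{-RT})\to0$ for every sequence of protocols and policies.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:converse}, the last difference is $O(Te^{(\gamma q-R)T})$. This proves the last claim, and shows that no rate above $\gamma q$ is achievable.

Given $0<R'<\gamma q$, choose $\alpha$ and $R$ with $R'/q<R<(1-\alpha)\gamma$, and apply Proposition~\ref{prop:belief}. For large $T$, every $x$ with $|x-q|\ge e^{-R'T}$ lies in $G_+\cup G_-$. The indicator of $A_{\mathrm{on}}$ therefore achieves $R'$. If $b(0)<c(q)<b(1)$, so does the BNE of Lemma~\ref{lem:eq}, since $\eps\to0$.
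\end{IEEEproof}

The omniscient quorum lies on the boundary of this range. To treat it, define the \textit{coordination error}
\[
P_e\Equaldef\PP\big(\mu(\xi,Y)\neq a^{q^\star}(X)\big),
\]
and let $P_e^\star(T)$ be its infimum over all protocols of duration $T$ and all their BNE.

\begin{theorem}[Efficiency of the Best Equilibrium]\label{thm:efficiency}
In the infinite population model of Section II,
\[
\frac{\gamma q^\star}{6}\le\liminf_{T\to\infty}\frac{-\ln P_e^\star(T)}{T}\le\limsup_{T\to\infty}\frac{-\ln P_e^\star(T)}{T}\le\gamma q^\star.
\]
The last inequality also holds for policies that are not equilibria. Under constant emission, every sequence of BNE satisfies $\liminf P_e\ge\PP(\bar b<c(X)<b(1))>0$.
\end{theorem}

\begin{IEEEproof}
Let $0<\eta'<\eta<\gamma/6$, $\alpha=1/2$ and $R\in(3\eta,\gamma/2)$. These values are allowed in Proposition~\ref{prop:belief}, because $\kappa/4\ge\gamma/2$. Put $d_T=e^{-\eta'q^\star T}$ and define $q_T$ by $c(q_T)=b(1)-d_T$. Then $|q_T-q^\star|=O(d_T)$ and $\eps=e^{-\eta q_TT}=o(d_T)$. For large $T$, Lemma~\ref{lem:eq} applies at the quorum $q_T$. Its equilibrium satisfies
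\begin{equation}\label{eq:error}
P_e\le\eps+\PP(X\notin G_+\cup G_-)+\PP\big(a^{q_T}(X)\neq a^{q^\star}(X)\big)=O(d_T).
\end{equation}
Letting $\eta'\uparrow\gamma/6$ proves the first inequality.

By Theorem~\ref{thm:converse}, there is a constant $C$ such that $|\ell(x)-\ell(q^\star)|\le1/4$ whenever $|x-q^\star|\le e^{-\gamma q^\star T}/(CT)$ and $T\ge1$. On one half of this interval, $|\ell-a^{q^\star}|\ge1/4$. Thus $P_e\ge e^{-\gamma q^\star T}/(CT)$, with a larger $C$, for every protocol and policy. The statement about constant emission follows from Proposition~\ref{prop:nofeedback} and bounded convergence.
\end{IEEEproof}

The efficient equilibria do not depend on the population being infinite. In the \textit{$N$-agent game}, the agents follow a given protocol, $m_j(x)$ in \eqref{eq:channel} is replaced by the realized average of their $N$ emissions, and $\ell$ in \eqref{eq:utility} is the realized fraction that activates. Only activation is strategic.

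\begin{corollary}\label{cor:finite}
Let $E<\gamma q^\star/6$. For every large $T$ there are a protocol of duration $T$ and a number $N_0(T)$ such that, for all $N\ge N_0(T)$, the $N$-agent game has a BNE with $P_e\le e^{-ET}$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:finite}.
\end{IEEEproof}

\section{Implications for Bacterial Quorum Sensing}

In a QS circuit, $\lambda_0$ and $\lambda_1$ are the basal and the fully induced rates of autoinducer synthesis. Let $\rho=\lambda_1/\lambda_0$ be the fold induction, and let $n_{\mathrm{mol}}=q\lambda_1T$ be the mean count of a cell in a fully induced colony at the quorum. Theorem~\ref{thm:capacity} says that the narrowest possible transition has width $e^{-\gamma qT+o(T)}$, where
\[
\tfrac{1}{11}\big(1-\rho^{-1/2}\big)^2\,n_{\mathrm{mol}}\le\gamma qT\le\tfrac12\big(1-\rho^{-1/2}\big)^2\,n_{\mathrm{mol}}.
\]
Thus every counted molecule contributes a fixed number of bits of collective resolution. Without feedback, one additional bit requires four times as many molecules. The capacity does not depend on the prior or on the payoffs, and neither does the protocol that approaches it at a given quorum.

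The results also give autoinduction a strategic role. Under constant emission, no amount of counting lets an equilibrium sustain activation where $c(x)>\bar b$. For any $\rho>1$, activation can be sustained up to the omniscient threshold. Our protocol uses a common clock, memory, and a signal that is cleared between slots. It should be read as a benchmark for synthetic circuits, and we do not claim that natural ones implement it.

\section{Conclusions and Future Work}

We have determined the exponential rate at which an infinite population can sharpen a collective decision by controlling its own Poisson channel. Threshold emission rules suffice for the amplification. At every quorum with two strict complete information equilibria, the same capacity holds for self-interested agents with perfect recall, because the amplification can be concealed from those who perform it.

Several questions remain. We have a variational formula for $\gamma$, but a closed form only in the limit $\lambda_1/\lambda_0\to1$. The error exponent in Theorem~\ref{thm:efficiency} is determined only up to a factor of six. Corollary~\ref{cor:finite} gives no estimate of $N_0(T)$, and the tradeoff between time and population size is open. Finally, it would be of interest to treat costly emission, which turns the signal itself into a public good.

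\appendices

\section{Proof of Proposition \ref{prop:bounds}}\label{app:bounds}

\begin{IEEEproof}
For any amplifier, let $I_j=\EE[S_j^2]$. Then $I_0=1$, $I_j-I_{j-1}=h_j^2r_j\Delta_j$, and the gain is at most $\sqrt{I_n}$.

\textit{The bound $\gamma\le\kappa/2$.} Since $e_j\in[\lambda_0,\lambda_1]$, its variance is at most $(\lambda_1-r_j)(r_j-\lambda_0)$. By Cauchy--Schwarz,
\[
h_j^2r_j\le\Big(\lambda_0+\lambda_1-r_j-\frac{\lambda_0\lambda_1}{r_j}\Big)I_{j-1}\le\kappa I_{j-1}.
\]
Hence $I_n\le e^{\kappa\tau}$ for an amplifier of duration $\tau$.

\textit{A normal approximation.} Let $W=\sum_jh_j(Y_j-\nu_j)$, with independent $Y_j\sim\mathcal{P}(\nu_j)$, variance $V>0$ and $|h_j|\le H$. We claim that
\begin{equation}\label{eq:normal}
\sqrt{2V/\pi}-H/\pi\le D(W)\le\EE|W|\le\sqrt{2V/\pi}+H.
\end{equation}
By \cite[Cor.~3.4]{PSTU}, the Wasserstein distance between $W/\sqrt V$ and a standard normal variable is at most $V^{-3/2}\sum_j|h_j|^3\nu_j\le H/\sqrt V$. This gives the last inequality.

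For the first, the identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ shows that
\[
D(W)\ge\frac2\pi\int_0^{\pi/H}\frac{1-|\EE e^{\mathrm{i}tW}|}{t^2}\,dt.
\]
Substitute $s=(2/H)\sin(tH/2)$. Since $\sin z/z$ decreases on $(0,\pi/2]$, we have $1-\cos(th_j)\ge h_j^2s^2/2$, and so $|\EE e^{\mathrm{i}tW}|\le e^{-Vs^2/2}$. The inequality $\sin z\tan z\ge z^2$ on $(0,\pi/2)$ gives $dt/t^2\ge ds/s^2$. Therefore
\[
D(W)\ge\frac2\pi\int_0^{2/H}\frac{1-e^{-Vs^2/2}}{s^2}\,ds\ge\sqrt{2V/\pi}-H/\pi.
\]

\textit{The lower bound.} Take the threshold amplifier with $\Delta_j=\Delta$, $r_j=\lb$ and $s_j=1$. Write $S_j=\sigma+W_j$, $V_j=\EE[W_j^2]$ and $D_j=D(S_j)$. By the convex order, $D_j$ is nondecreasing and $D_j\ge D(W_j)$. Since $\Psi(S,1/2)=D(S)/2$ for centered $S$, \eqref{eq:weight} gives $h_j=\beta D_{j-1}$. In particular, $V_1>0$.

Applying \eqref{eq:normal} with $H=\beta D_j$ yields $(1+\beta/\pi)D_j\ge\sqrt{2V_j/\pi}$. Hence
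\[
V_{j+1}=V_j+\beta^2\lb\Delta D_j^2\ge(1+2\gamma_0\Delta)V_j,\qquad\gamma_0\Equaldef\frac{\beta^2\lb}{\pi(1+\beta/\pi)^2}.
\]
Letting $n\to\infty$ and then $\Delta\to0$ shows that $\gamma\ge\gamma_0$. Now
\[
\beta^2\lb=\kappa\,\frac{(\sqrt{\lambda_0}+\sqrt{\lambda_1})^2}{2(\lambda_0+\lambda_1)}\ge\frac\kappa2,
\]
and $2\pi(1+1/\pi)^2<11$. Thus $\gamma_0\ge\kappa/11$. Also $\gamma_0/\kappa\to1/\pi$ as $\lambda_1/\lambda_0\to1$.

\textit{The matching upper bound.} Let $\omega=(\lambda_1-\lambda_0)/(2\lambda_0)$. For any amplifier,
\[
r_j|h_j|=\big|\EE[(e_j-\lb)S_{j-1}]\big|\le\lambda_0\omega\,\EE|S_{j-1}|.
\]
The first $j$ weights are therefore bounded in absolute value by $\omega\sqrt{I_j}$, and \eqref{eq:normal} gives $\EE|S_j|\le1+(\sqrt{2/\pi}+\omega)\sqrt{I_j}$. For any $a>\sqrt{2/\pi}+\omega$, there is thus a constant $C_a$ with $(\EE|S_j|)^2\le a^2(I_j+C_a)$. It follows that
\[
I_j+C_a\le(1+\lambda_0\omega^2a^2\Delta_j)(I_{j-1}+C_a).
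\]
For every integer $m\ge1$, we get $\Lambda(\tau)^m\le\Lambda(m\tau)\le\sqrt{1+C_a}\,e^{\lambda_0\omega^2a^2m\tau/2}$. Hence $\gamma\le\lambda_0\omega^2(\sqrt{2/\pi}+\omega)^2/2$. As $\lambda_1/\lambda_0\to1$, we have $\omega\to0$ and $\lambda_0\omega^2/\kappa\to1$, which completes the proof.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:finite}}\label{app:finite}

\begin{IEEEproof}
Fix a large $T$, and take the protocol and the sets $G_\pm,A_\pm$ from the proof of Theorem~\ref{thm:efficiency}, with $\eta'q^\star>E$. Constants may now depend on $T$, but not on $N$. Let $\phi_\pm$ be the fraction of the $N$ agents whose counts lie in $A_\pm$. We claim that, for large $N$, an agent with any seed $\xi$ and any counts $y\in A_\pm$ satisfies
\begin{equation}\label{eq:finite}
\EE\big[(1+c(X))\,\mathbf{1}(X\notin G_\pm\text{ or }\phi_\pm<1-2\eps)\mid\xi,\,Y=y\big]\le2\eps.
\end{equation}

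\textit{Fixed counts.} Fix $x$. Couple the system with $N$ independent agents that obey \eqref{eq:channel}, using the same seeds and the same unit-rate Poisson process for each agent and slot. Suppose that the fraction of agents whose histories differ before slot $j$ tends to zero in probability. By the law of large numbers, the realized average emission then tends to $m_j(x)$. The probability that an agent's two counts differ in slot $j$ therefore tends to zero.

By induction, the likelihood of $y$ tends to $L_x(y)$, and $\phi_\pm\to\PP_x(Y\in A_\pm)$ in probability. Both limits are uniform in $\xi$, because one agent changes an average by at most $\lambda_1/N$. Dominated convergence and \eqref{eq:evident} give \eqref{eq:finite} for each fixed $y$ and all large $N$.

\textit{Large counts.} Choose $n_0$ such that $|y|\ge n_0$ implies $y\in A_+$. Let $|y|=d\ge n_0$ and $w(y)=\prod_j\Delta_j^{y_j}/y_j!$. All arrival rates lie in $[x\lambda_0,x\lambda_1]$, so the likelihood of $y$ lies between $w(y)(x\lambda_0)^de^{-x\lambda_1T}$ and $w(y)(x\lambda_1)^d$. Integrating the lower bound against $f_X$ shows that $\PP(Y=y\mid\xi)\ge w(y)\,d!\,a^{d+1}$ for some $a>0$.

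Choose $x_2\in G_+$ with $x_2\lambda_0T\ge\max\{2n_0,\,16\ln2/\eps\}$. Each agent's count contains a basal part with distribution $\mathcal{P}(x\lambda_0T)$, and these parts are independent given $X=x$. If $Y=y$ and $\phi_+<1-2\eps$, then at least $\eps N$ other agents have a basal part below $n_0$. For $x>x_2$, the latter event has probability at most
\[
2^Ne^{-\eps Nx\lambda_0T/8}\le e^{-sx},\qquad s\Equaldef\eps N\lambda_0T/16.
\]
The upper bound on the likelihood still holds after conditioning on the basal parts of the other agents. Splitting the integral at $x_2$ and using $x^de^{-sx}\le d!/s^d$, we bound the left side of \eqref{eq:finite} by
\[
C\,\frac{(x_2\lambda_1)^d+d!\,(\lambda_1/s)^d}{d!\,a^{d+1}}.
\]
Once $N$ is so large that $\lambda_1/s\le a/2$, this tends to zero as $d\to\infty$, uniformly in $N$. Only finitely many $y$ remain, and the claim follows.

Given \eqref{eq:finite} and $N\ge1/\eps$, the two incentive inequalities in the proof of Lemma~\ref{lem:eq} hold with $3\eps$ in place of $\eps$. They are still strict, because $\eps=o(d_T)$. The same iteration, on functions of $(\xi,y)$, yields an admissible BNE. By the coupling, the limit superior of its error as $N\to\infty$ obeys the bound \eqref{eq:error}, which is smaller than $e^{-ET}$ for large $T$.
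\end{IEEEproof}

\end{document}
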